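# A Dichotomy for Influence Maximization in Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Khanna and Lucier proved that, under the independent cascade (IC) model, the greedy algorithm for influence maximization beats the factor $1-1/e$ on undirected networks. They asked whether other submodular diffusion models share this property.

We answer the question for every submodular threshold rule that is common to all vertices, and for every SIR epidemic with a positive infectious period. If the model is IC, possibly with independently immune vertices, then greedy attains $1-1/e+c$ for a constant $c>0$. For every other such model, it is NP-hard to beat $1-1/e$ by any constant on undirected networks, so the classical guarantee is optimal. The hard cases include the standard Markovian SIR epidemic and models arbitrarily close to IC. The hardness proof turns any departure from percolation into an undirected gadget that carries influence in only one direction.

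## 1 Introduction

Many models of contagion specify how a vertex responds to its active neighbors. In the independent cascade model, each active neighbor makes one independent attempt to activate it [10]. In the decreasing cascade model, later attempts are less likely to succeed [11]. In the general threshold model, a vertex becomes active when a function of its active neighbors reaches a random threshold [10, 18]. In the SIR epidemic, a vertex stays infectious for a random time, so its attempts on different neighbors are correlated.

Influence maximization asks for $k$ seeds that maximize the expected number of vertices eventually activated. The objective is submodular whenever the local response is [18], and greedy is then a $(1-1/e)$-approximation. On directed networks this cannot be improved in general, because maximum coverage is a special case [4, 10].

The reduction from coverage needs influence to flow from sets to elements and not back. Khanna and Lucier [13] showed that undirected IC networks do not permit this: on them, greedy attains $1-1/e+c$ for an absolute constant $c>0$. They left open whether undirectedness also helps in the other models. Since IC is an idealization, the answer determines whether their theorem describes symmetric contact in general or one particular model of it.

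If each vertex may have its own response function, it can ignore some neighbors, and the network is undirected in name only. We therefore require all vertices to follow one rule. The rule may depend on labels carried by the undirected edges, such as weights or probabilities.

**Our Results and Techniques.** We classify all submodular rules of this kind. Call a rule a *percolation rule* if it is IC with each vertex independently immune with some fixed probability, possibly zero.

- For a percolation rule, greedy beats $1-1/e$ by a constant. For every other nonzero rule, beating $1-1/e$ by a constant is NP-hard on undirected networks (Theorem 1).
- For SIR, greedy beats $1-1/e$ if the infectious period is deterministic. For every other distribution of a positive infectious period, beating $1-1/e$ by a constant is NP-hard (Theorem 2).

Hardness holds for each fixed model, on simple graphs with unit vertex weights and no restriction on the seeds. The boundary is sharp. For example, suppose that the first attempt on a vertex succeeds with probability $0.1$ and each later attempt with probability $0.0999$. Then the optimal ratio on undirected networks is already $1-1/e$.

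To see where direction comes from, consider Markovian SIR with equal infection and recovery rates. An infected vertex $u$ infects each neighbor with probability $P_u$, where $P_u$ is uniform on $(0,1)$. Join a vertex $z$ to two vertices of a large clique. An outbreak in the clique reaches $z$ with probability about $3/4$, since the two attempts have different senders. An infection at $z$ reaches the clique with probability $1-\mathrm E(1-P_z)^2=2/3$, since the two attempts share a sender.

Placing $L$ copies of this gadget in series makes one direction about $(9/8)^L$ times likelier than the other, although both become unlikely. A suitable number of such chains in parallel then transmits almost always in one direction and almost never in the other. We show that a clique with one added vertex produces a bias for every model in our classification other than percolation.

For percolation rules we need the theorem of [13] in the presence of immune vertices. Our proof follows their plan but does not use their results. On an instance where greedy is nearly tight, the optimal seeds are almost never connected to each other, and so they are rarely connected to the early greedy seeds. We justify these steps with the recently proved gluing inequality of Kozma and Nitzan. On the other hand, the two seed sets influence the same vertices, which forces connections between them. This is our Connection Lemma (Lemma 6). It plays the part of the XYZ Lemma of [13] and has a short proof by a stopped exploration.

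The question in [13] also mentions competing cascades. Section 6 shows that $1-1/e$ is optimal on undirected networks for the competitive model of [2].

**Related work.** Schoenebeck and Tao [21] proved APX-hardness on undirected graphs for the IC and linear threshold models. Schoenebeck, Tao and Yu [22] showed that greedy gains no constant over $1-1/e$ in the linear threshold model with weights $1/\deg(v)$. That result concerns one algorithm and one model, and the model lies outside our class because its weights are not symmetric.

The closest predecessor of our reduction is due to Schoenebeck and Tao [20]. They proved polynomial inapproximability for each fixed 2-quasi-submodular rule, and they too simulate directed edges by undirected gadgets. Their rules violate submodularity at the second active neighbor, whereas ours are submodular.

It is well known that a random infectious period makes SIR differ from bond percolation [12, 15, 17]. The gap between $3/4$ and $2/3$ above is the convexity effect behind those results. Seeding algorithms for SIR appear in [16].

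Gladkov [5] proved an inequality of the XYZ type using decision trees. Gladkov and Zimin [6] showed that bond percolation cannot simulate site percolation, so immune vertices cannot simply be replaced by IC gadgets. The gluing inequality was conjectured in [14] and proved in 2026. See [9] for its history and [3, 9, 19] for proofs.

## 2 Preliminaries

**Models.** A network is a finite simple undirected graph $G=(V,E)$ whose edges carry labels from a set $\Lambda$. A *rule* is a function $F$ from finite multisets of labels to $[0,1]$, with $F(\emptyset)=0$, that is monotone and submodular. That is, $F(M+\ell)-F(M)$ is nonnegative and does not increase as $M$ grows. We assume that $F$ is not identically zero, and we write $F(\ell)$ for $F(\{\ell\})$.

A *model* consists of a rule $F$ and a random variable $P$ with values in $(0,1]$. Each vertex $v$ independently draws a threshold $\theta_v$, uniform on $(0,1)$, and an independent copy $P_v$ of $P$. Each edge $uv$ gives two arcs. Given the vertex variables, arc $(u,v)$ is *live* independently with probability $P_u$. An active vertex sends a *contact* along each of its live arcs.

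Seeds are active from the start. Any other vertex $v$ becomes active once the multiset $M$ of labels of its contacts satisfies $F(M)\ge\theta_v$. The final active set does not depend on the order of events.

We classify two families.

- *Threshold models* have $P\equiv1$. These are the models of [18] with a common rule.
- *SIR models* have one label and $F(M)=1$ for all $M\neq\emptyset$. An epidemic with contact rate $b>0$ and random infectious period $I>0$ has this final infected set, with $P=1-e^{-bI}$.

A *percolation rule* is a rule of the form
$$F(M)=\gamma\Big(1-\prod_{\ell\in M}(1-p_\ell)\Big),\qquad \gamma\in(0,1],\quad p_\ell\in[0,1]. \tag{1}$$
The case $\gamma=1$ is IC.

**The problem.** An instance consists of a network, weights $w:V\to\mathbb R_{\ge0}$, a set $U\subseteq V$ of permitted seeds, and a budget $k\le|U|$. Let $\mathrm{val}(S)$ be the expected weight of the final active set when $S$ is seeded. Write $\mathrm{val}(A\mid S)=\mathrm{val}(A\cup S)-\mathrm{val}(S)$. The goal is to maximize $\mathrm{val}$ over $k$-subsets of $U$.

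Conditioning on the live arcs and applying [18] shows that $\mathrm{val}$ is monotone and submodular in every model. Hence greedy, which repeatedly adds a permitted vertex of largest marginal value, attains $1-1/e$.

We use Feige's theorem [4]. For every $\zeta>0$, given $n$ subsets of an $m$-element universe and an integer $k$, it is NP-hard to distinguish two cases: some $k$ sets cover all $m$ elements, or every $k$ sets cover at most $(1-1/e+\zeta)m$ elements.

**Percolation.** The threshold model with rule (1) has the following equivalent description. Independently, each vertex is *open* with probability $\gamma$, and each edge with label $\ell$ is open with probability $p_\ell$. A non-seed becomes active if it is open and has an open edge to an active vertex.

Indeed, in both descriptions a vertex that has resisted active neighbors with labels $M$ yields to $M'\supseteq M$ with conditional probability $(F(M')-F(M))/(1-F(M))$. One coin per edge suffices because an edge is tried in at most one direction.

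Let $C_j$ be the set of vertices $v$ joined to $j$ by a path whose edges, and whose vertices other than $v$, are all open. In particular $j\in C_j$. The seed set $S$ activates $j$ exactly when $C_j$ meets $S$. For a property of a set $C$, define
$$\nu(\text{property})=\sum_j w(j)\Pr[C_j\text{ has the property}],$$
so that $\mathrm{val}(S)=\nu(C\cap S\ne\emptyset)$.

Write $j\leftrightarrow A$ if $j$ is joined to $A$ by a path whose edges and vertices are all open, including its endpoints. For single vertices this relation is symmetric and transitive.

We use two classical facts about product measures. Increasing events are positively correlated (Harris [8]). Two increasing events occur on disjoint sets of variables with probability at most the product of their probabilities (the BK inequality [1]). We also use the following result.

**Gluing inequality** ([19, "Joint connection comparison"]; see also [3, 9]). *Let the hyperedges of a finite hypergraph be open independently, with arbitrary probabilities, and let an open hyperedge connect all its nodes. For every node $j$ and node sets $A\neq\emptyset$ and $T$,*
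$$\Pr[j\leftrightarrow A,\ j\leftrightarrow T]\ \ge\ \Pr[j\leftrightarrow A]\cdot\min_{a\in A}\Pr[a\leftrightarrow T]. \tag{2}$$

Inequality (2) holds for our relation $\leftrightarrow$ too. Represent vertex $v$ by a hyperedge containing three private nodes $v^1,v^2,v^3$ and a node $(v,e)$ for each incident edge $e$. Represent edge $e=uv$ by the hyperedge $\{(u,e),(v,e)\}$. Now apply (2) to $j^1$, $A^2$ and $T^3$.

**Lemma 1.** *Under a percolation rule:*

*(a) $\Pr[j\leftrightarrow A]\ge\gamma\Pr[C_j\cap A\neq\emptyset]$.*

*(b) If $\Pr[a\leftrightarrow T]\ge\eta$ for all $a\in A$, then $\nu(C\text{ meets both }A\text{ and }T)\ge\gamma\eta\,\mathrm{val}(A)$.*

*Proof.* A path witnessing $C_j\cap A\ne\emptyset$ can be stopped at its first vertex in $A$. We can therefore decide this event, and choose such a path, without looking at the states of the vertices of $A$. The last vertex of the path is then open with probability $\gamma$, which proves (a). For (b), note that $j\leftrightarrow v$ implies $v\in C_j$. Apply (2) and (a), and sum over $j$ with weights $w(j)$. □

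## 3 Main Result: The Dichotomy

Call a model *hard* if, for every $\epsilon>0$, it is NP-hard to approximate influence maximization within $1-1/e+\epsilon$ on undirected networks with unit weights and $U=V$.

**Theorem 1.** *Consider a threshold model with rule $F$. If $F$ is a percolation rule, then greedy is a $(1-1/e+c)$-approximation on all undirected instances, where $c>0$ depends only on $\gamma$. Otherwise the model is hard.*

**Theorem 2.** *Consider an SIR model. If $P$ is almost surely constant, then greedy is a $(1-1/e+c)$-approximation on all undirected instances, for an absolute constant $c>0$. Otherwise the model is hard.*

For example, let the labels be positive weights, and let $F(M)=g(\sum_{\ell\in M}\ell)$ for a continuous concave function $g$. If (1) holds, then $h=1-g/\gamma$ satisfies $h(x+y)=h(x)h(y)$. So every response other than $g(x)=\gamma(1-e^{-bx})$ is hard, including the linear threshold response $\min(1,x)$.

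Section 3.1 identifies an identity, which we call balance, whose failure makes a model hard. Section 3.2 analyzes greedy under percolation rules. Each part rests on one lemma whose proof is deferred, to Sections 4 and 5 respectively.

### 3.1 Reduction to Balanced Models

Fix a model. By submodularity, some label has positive value under $F$. Fix one such label and call it *plain*. Let $a_i$ be the value of $F$ on $i$ plain labels, and set
$$\alpha=a_1>0,\qquad \gamma=\lim_{i\to\infty}a_i,\qquad \rho=\mathrm E P>0 .$$
For a percolation rule this $\gamma$ agrees with the one in (1). Let $M[q]$ be the random multiset that keeps each member of $M$ independently with probability $q$. Define
$$\mathrm{In}(M)=\mathrm E\,F(M[\gamma\rho]),\qquad \mathrm{Out}(M)=\gamma\Big(1-\mathrm E\prod_{\ell\in M}\big(1-P\cdot F(\ell)\big)\Big).$$

**Definition 1.** The model is *balanced* if $\mathrm{In}(M)=\mathrm{Out}(M)$ for every finite multiset $M$.

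**Lemma 2.** *A balanced threshold model has a percolation rule. A balanced SIR model has constant $P$.*

*Proof.* For SIR with $|M|=2$,
$$\mathrm{In}(M)-\mathrm{Out}(M)=\mathrm E(1-P)^2-(1-\rho)^2=\mathrm{Var}\,P .$$

For a threshold model, put $p_\ell=F(\ell)/\gamma$ and $F^*(M)=\gamma(1-\prod_{\ell\in M}(1-p_\ell))$. Then
$$\mathrm E\,F^*(M[\gamma])=\gamma\Big(1-\prod_{\ell\in M}(1-\gamma p_\ell)\Big)=\mathrm{Out}(M)=\mathrm E\,F(M[\gamma]).$$
In the two expectations, $M$ itself has coefficient $\gamma^{|M|}>0$, and all other terms involve smaller multisets. Induction on $|M|$ gives $F=F^*$. Finally $p_\ell\le1$, since otherwise $F(\{\ell,\ell\})<\gamma<F(\ell)$, contrary to monotonicity. □

A *wire* is a network with a left end vertex and a right end vertex. It is attached to the outside by one plain edge at each end.

Suppose that the left end receives a contact from outside and nothing else enters the wire. If the right end then sends a contact to the outside, we say that the wire *transmits forward*. This event depends only on the variables of the wire's vertices and of the arcs leaving them. Backward transmission is defined symmetrically. Let $t^+$ and $t^-$ be the two probabilities.

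**Lemma 3 (Wire Lemma).** *Every unbalanced model has a wire $W$ with $t^+>t^-$.*

We also need large cliques to behave predictably. All clique edges below are plain. Given $\eta>0$ and an integer $r\ge1$, call a clique $K$ *sound* if the following holds. For all distinct $u,v\in K$ with $P_u\ge\eta$, at least $r$ other vertices $y\in K$ have $\theta_y\le\alpha$ and have both arcs $(u,y)$ and $(y,v)$ live.

**Lemma 4.** *If a vertex $u$ of a sound clique is active and $P_u\ge\eta$, then every vertex $v$ of the clique with $\theta_v\le a_r$ becomes active. For fixed $\eta$ and $r$, a clique on $N$ vertices is sound with probability tending to $1$ as $N\to\infty$.*

*Proof.* Each of the $r$ vertices $y$ is activated by $u$ and contacts $v$. For the second claim, fix $u$ and $v$ and condition on a value $P_u\ge\eta$. The other vertices qualify independently, each with probability at least $\eta\alpha\rho$. So soundness fails with probability at most $N^2\Pr[\mathrm{Bin}(N-2,\eta\alpha\rho)<r]$, which tends to $0$. □

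**Theorem 3.** *Every unbalanced model is hard.*

*Proof.* Take $W$ from Lemma 3 and a rational $\lambda$ with $t^-<\lambda<t^+$. Both depend only on the model.

A *strand* consists of $L$ copies of $W$, with the right end of each joined to the left end of the next by a plain edge. When a contact enters the strand at one end, each copy stays inactive until the preceding copy transmits. It then receives exactly one contact before its own transmission is decided. The copies use disjoint variables, so a strand transmits forward with probability $(t^+)^L$ and backward with probability $(t^-)^L$.

Fix a small $\zeta>0$. Choose $\eta>0$ with $\Pr[P<\eta]\le\zeta$, and $r$ with $a_r\ge\gamma-\zeta$. Take a coverage instance with $n\ge k$ sets and $m$ elements, each element lying in some set. Put $D=\lceil\lambda^{-L}\rceil$. Since $D(t^+)^L$ grows exponentially in $L$ and $D(t^-)^L$ decays exponentially, we can choose $L=O(\log nm)$ so that
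$$nmD(t^-)^L\le\zeta,\qquad \exp\!\big(-\alpha^2\rho(1-\zeta)D(t^+)^L\big)\le\zeta. \tag{3}$$

The network has a clique $X_i$ for each set $i$ and a clique $Y_e$ for each element $e$. Whenever $e$ lies in set $i$, we add a *valve* $(i,e)$ consisting of $D$ strands. Plain edges join the left end of each strand to a vertex of $X_i$ and its right end to a vertex of $Y_e$. These vertices are the *ports* of the strand, and all ports are distinct.

Each $X_i$ has at least $mD$ vertices, and is large enough that every clique of at least its size is sound with probability at least $1-\zeta$. Let $N_0$ be the number of vertices outside the cliques $Y_e$. Each $Y_e$ has $N=\lceil2N_0/\zeta\rceil$ vertices, which leaves room for its ports. The network has polynomial size, and the budget is $k$.

*Yes-instances.* Seed one vertex $u_i$ of $X_i$ for each set $i$ in a cover. Fix an element $e$ and a chosen set $i$ containing it. Call a strand of valve $(i,e)$ *good* if:

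- its port in $X_i$ has threshold at most $\alpha$ and a live arc into the strand;
- it transmits forward;
- its port $y\in Y_e$ has $\theta_y\le\alpha$ and $P_y\ge\eta$.

Strands are good independently, each with probability at least $\alpha^2\rho(1-\zeta)(t^+)^L$. By (3) and a union bound, the following all hold with probability at least $1-4\zeta$: some strand is good, $P_{u_i}\ge\eta$, and both $X_i$ and $Y_e$ are sound.

In that case, two applications of Lemma 4 show that every $v\in Y_e$ with $\theta_v\le a_r$ becomes active. Hence each vertex of $Y_e$ is active with probability at least $a_r-4\zeta$, and the optimum is at least
$$(\gamma-5\zeta)\,mN .$$

*No-instances.* Let $S$ be any set of $k$ seeds. Charge a seed in $X_i$ or in a valve $(i,e)$ to set $i$. Charge a seed in $Y_e$ to any set containing $e$. The family $J$ of charged sets covers at most $(1-1/e+\zeta)m$ elements.

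By (3), with probability at least $1-\zeta$ no strand transmits backward. We claim that in this case nothing is activated in any $X_i$ with $i\notin J$, or in any $Y_e$ with $e$ not covered by $J$.

Suppose otherwise, and consider the first such vertex. It is not a seed, so it was contacted by a strand of some valve $(i,e)$. In both cases $i\notin J$, so the strand contains no seed and has received nothing from $X_i$. If the vertex lies in $X_i$, the strand has transmitted backward. If it lies in $Y_e$, the strand has received nothing from either side and is inactive. Both are contradictions.

A non-seed $v\in Y_e$ has only plain edges, so it can become active only if $\theta_v\le\gamma$. Since $k\le N_0$,
$$\mathrm{val}(S)\le\gamma(1-1/e+\zeta)mN+\zeta mN+k+N_0\le\big(\gamma(1-1/e+\zeta)+2\zeta\big)mN .$$
The ratio of the two bounds tends to $1-1/e$ as $\zeta\to0$. □

Theorem 3 also applies to models that combine a random $P$ with a general rule. Some of these mixed models are balanced without being percolation, for example those with $a_i=1-\mathrm E(1-P)^i$. They lie outside the two families of Theorems 1 and 2, and we do not determine their approximability.

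### 3.2 The Greedy Algorithm under Percolation Rules

Fix an instance with a percolation rule, and let $O$ be an optimal set of $k$ seeds. We may assume $\mathrm{val}(O)>0$, and we scale the weights so that $\mathrm{val}(O)=k$. Set
$$\beta=2^{-12}\gamma^3,\qquad \epsilon=\gamma\beta/4,\qquad \delta=(\beta\epsilon^2/2)^2,\qquad c=\delta^2/8=2^{-167}\gamma^{44}.$$
These constants are chosen for convenience.

Let $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_k$ be the successive greedy sets, and let $g_t=\max_{v\in U}\mathrm{val}(v\mid S_t)$. By submodularity, $g_t$ is nonincreasing. We assume only that each step adds one vertex and gains at least $g_t-c$. With unit weights, polynomially many simulations give this accuracy with high probability.

**Theorem 4.** $\mathrm{val}(S_k)\ge(1-1/e+c)\,k$.

For the rest of this section, suppose that the theorem fails. We first record what this forces, using only the fact that $\mathrm{val}$ is a coverage function.

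**Lemma 5.** *There are greedy sets $T\subseteq S$ such that:*

*(a) $\mathrm{val}(T)\le2\delta k$, and $\mathrm{val}(o\mid T)\le1+\delta$ for all $o\in O$;*

*(b) $|S|\le2\epsilon k$, $\mathrm{val}(S)\ge\epsilon k/2$, and $\mathrm{val}(S\mid O)\le\delta k$;*

*(c) $\nu(|C\cap O|\ge2)\le3\delta k$;*

*(d) $(1-3\epsilon)|A|-\delta k\le\mathrm{val}(A\mid S)\le\mathrm{val}(A)\le|A|+3\delta k$ for all $A\subseteq O$.*

*Proof.* Let $\Delta_t=k-\mathrm{val}(S_t)$ and $\sigma_t=kg_t-\Delta_t$. Since $\mathrm{val}(O\mid S_t)=\Delta_t+\mathrm{val}(S_t\mid O)$,
$$\sigma_t=\sum_{o\in O}\big(g_t-\mathrm{val}(o\mid S_t)\big)+\Big(\sum_{o\in O}\mathrm{val}(o\mid S_t)-\mathrm{val}(O\mid S_t)\Big)+\mathrm{val}(S_t\mid O). \tag{4}$$
All three terms are nonnegative. The middle one is the $\nu$-integral of $(|C\cap O|-1)_+$ over sets $C$ that miss $S_t$.

Each step gives $\Delta_{t+1}\le(1-1/k)\Delta_t-\sigma_t/k+c$. Iterating, and using $(1-1/k)^{k-1}\ge1/e$, we obtain
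$$(1/e-c)k<\Delta_k\le k(1-1/k)^k-\frac1{ek}\sum_{t<k}\sigma_t+ck .$$
Also $(1-1/k)^k\le e^{-1-1/(2k)}\le1/e-1/(9k)$. It follows that $k\ge1/(18c)$ and that $\sum_{t<k}\sigma_t\le6ck^2\le\delta^2k^2$.

Iterating from time $t$ instead gives $(1/e-2c)k\le e^{-1+t/k}\Delta_t$. Hence $\Delta_t\ge(1-6c)(k-t)$, and so
$$\mathrm{val}(S_t)\le t+\delta k. \tag{5}$$

Each of the intervals $[0,\delta k)$ and $[\epsilon k,2\epsilon k]$ contains at least $\delta k$ integers. They therefore contain times $t_0$ and $t_1$, respectively, with $\sigma_{t_0},\sigma_{t_1}\le\delta k$. Put $T=S_{t_0}$ and $S=S_{t_1}$.

Part (a) follows from (5) and $g_{t_0}=(\Delta_{t_0}+\sigma_{t_0})/k\le1+\delta$.

By (5), $g_{t_1}\ge\Delta_{t_1}/k\ge1-3\epsilon$. So each of the first $t_1$ steps gains at least $1/2$. Together with the last term of (4) at time $t_1$, this gives (b).

For (c), sets that meet $T$ contribute at most $\mathrm{val}(T)$. The others contribute at most the middle term of (4) at time $t_0$.

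For (d), the first two terms of (4) do not increase when $O$ is replaced by $A$. Hence $\mathrm{val}(A\mid S)\ge|A|g_{t_1}-\sigma_{t_1}$. The upper bound follows from (a) and $\mathrm{val}(A)\le\mathrm{val}(T)+\sum_{o\in A}\mathrm{val}(o\mid T)$. □

For $o\in O$, let $q_o=\Pr[o\leftrightarrow S]$. We will derive incompatible bounds on $\sum_oq_o$. The lower bound comes from the next lemma.

**Lemma 6 (Connection Lemma).** *Under a percolation rule, any three vertex sets $S$, $O$ and $T$ satisfy*
$$\mathrm{val}(S)\le2\,\mathrm{val}(S\mid O)+32\,\nu(|C\cap O|\ge2)+16\,\mathrm{val}(T)+\frac{32}{\gamma^3}\sum_{o\in O}\Pr[o\leftrightarrow S]\,\mathrm{val}(o\mid T).$$

The upper bound is a version of the pigeonhole step in [13].

**Lemma 7.** *For the set $S$ of Lemma 5, $\sum_{o\in O}q_o\le15\beta\epsilon k$.*

*Proof.* We proceed in three steps.

*Optimal seeds are rarely connected to each other.* Let $z_o=\Pr[o\leftrightarrow O\setminus\{o\}]$. Averaging over uniformly random partitions shows that some partition $O=O_1\cup O_2$ satisfies
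$$\sum_{o\in O_1}\Pr[o\leftrightarrow O_2]\ge\frac14\sum_{o\in O}z_o .$$
Let $A=\{o\in O_1:\Pr[o\leftrightarrow O_2]\ge\sqrt\delta\}$. By Lemmas 1(b) and 5(c), $\gamma\sqrt\delta\,\mathrm{val}(A)\le3\delta k$. By Lemma 5(d), $\mathrm{val}(A)\ge|A|/2-\delta k$. Therefore $|A|\le8\sqrt\delta k/\gamma$, and
$$\sum_{o\in O}z_o\le4\big(\sqrt\delta k+|A|\big)\le36\sqrt\delta k/\gamma. \tag{6}$$

*Few optimal seeds have large $q_o$.* Let $H=\{o\in O:q_o\ge\beta\}$. Lemma 1(b) gives
$$\mathrm{val}(H\mid S)\le(1-\gamma\beta)\mathrm{val}(H)=(1-4\epsilon)\mathrm{val}(H).$$
By Lemma 5(d), $(1-3\epsilon)|H|-\delta k\le(1-4\epsilon)|H|+3\delta k$. Hence
$$|H|\le4\delta k/\epsilon. \tag{7}$$

*The remaining seeds contribute little.* Let $S'=\{s\in S:\Pr[s\leftrightarrow O]\ge2\beta\}$. If $o\notin H$ and $s\in S'$, then
$$\Pr[s\leftrightarrow O\setminus\{o\}]\ge2\beta-q_o\ge\beta .$$
The gluing inequality therefore gives $\Pr[o\leftrightarrow S']\le z_o/\beta$ for $o\notin H$.

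Now fix $s\in S\setminus S'$. As $o$ ranges over $O$, the events $\{s\leftrightarrow o,\ o\not\leftrightarrow O\setminus\{o\}\}$ are disjoint, and each implies $s\leftrightarrow O$. Their probabilities thus sum to less than $2\beta$. Consequently
$$\sum_{o\in O}\Pr[o\leftrightarrow S\setminus S']\le\sum_{o\in O}z_o+2\beta|S| .$$

Combining these estimates with (6) and (7),
$$\sum_{o\in O}q_o\le|H|+\frac2\beta\sum_{o\in O}z_o+4\beta\epsilon k\le\frac{4\delta+18\sqrt\delta}{\epsilon}\,k+4\beta\epsilon k\le15\beta\epsilon k .$$
The last step uses $22\sqrt\delta/\epsilon=11\beta\epsilon$. □

*Proof of Theorem 4.* Substituting Lemma 5 into Lemma 6 gives
$$\epsilon k/2\le130\,\delta k+64\gamma^{-3}\sum_{o\in O}q_o .$$
Since $130\delta\le\epsilon/4$, we obtain $\sum_oq_o\ge\gamma^3\epsilon k/256=16\beta\epsilon k$. This contradicts Lemma 7. □

*Proof of Theorems 1 and 2.* An SIR model with constant $P$ is IC, so Theorem 4 gives both positive statements. Every other model in the two theorems is unbalanced by Lemma 2, and hence hard by Theorem 3. □

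## 4 Proof of the Wire Lemma

Choose $M$ with $\mathrm{In}(M)\ne\mathrm{Out}(M)$. Let $W_N$ consist of a clique $K$ on $N>|M|$ vertices and one further vertex $z$. The left end is a vertex $x\in K$, and the right end is $z$. Join $z$ to $|M|$ distinct vertices of $K\setminus\{x\}$ by edges whose labels form $M$. Write $\ell_y$ for the label of edge $yz$. We show that, as $N\to\infty$,
$$t^+(W_N)\to\alpha\rho\,\mathrm{In}(M),\qquad t^-(W_N)\to\alpha\rho\,\mathrm{Out}(M). \tag{8}$$

*Forward transmission.* Until $z$ is active, vertices of $K$ receive only plain contacts. So only those with threshold at most $\gamma$ can be active. Transmission therefore requires three independent events:

- $\theta_x\le\alpha$;
- $\theta_z\le F(M')$, where $M'$ consists of the labels $\ell_y$ for which $\theta_y\le\gamma$ and $(y,z)$ is live;
- the outer arc of $z$ is live.

The multiset $M'$ has the law of $M[\gamma\rho]$, so $t^+\le\alpha\rho\,\mathrm{In}(M)$.

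Conversely, replace $\gamma$ by $a_r$ in the definition of $M'$. By Lemma 4, the three events then imply transmission whenever $P_x\ge\eta$ and $K$ is sound. Thus
$$t^+\ge\alpha\rho\,\mathrm E\,F(M[a_r\rho])-\Pr[P<\eta]-\Pr[K\text{ is not sound}].$$
Let $N\to\infty$, and then let $\eta\to0$ and $r\to\infty$. Since $\mathrm E\,F(M[q])$ is a polynomial in $q$, the first limit follows.

*Backward transmission.* The first vertex of $K$ to become active can have been contacted only by $z$. Also, $x$ has only plain edges. Transmission therefore requires four independent events:

- $\theta_z\le\alpha$;
- some neighbor $y$ of $z$ in $K$ has $(z,y)$ live and $\theta_y\le F(\ell_y)$;
- $\theta_x\le\gamma$;
- the outer arc of $x$ is live.

Conditioning on $P_z$ shows that the second event has probability $1-\mathrm E\prod_{\ell\in M}(1-P\cdot F(\ell))$. So $t^-\le\alpha\rho\,\mathrm{Out}(M)$.

Conversely, replace $\gamma$ by $a_r$ in the third event. The four events then imply transmission whenever $K$ is sound and every neighbor $y$ of $z$ in $K$ has $P_y\ge\eta$. Thus
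$$t^-\ge\frac{a_r}{\gamma}\,\alpha\rho\,\mathrm{Out}(M)-|M|\Pr[P<\eta]-\Pr[K\text{ is not sound}].$$
Taking the same limits completes the proof of (8).

Hence $t^+(W_N)\neq t^-(W_N)$ for some $N$. Exchanging the two ends if necessary gives the required wire. □

## 5 Proof of the Connection Lemma

Write $q_o=\Pr[o\leftrightarrow S]$. The inequality is linear in the weights, so it suffices to prove it for a single random set $C=C_j$, with $\nu$ replaced by probability.

Attach to $j$ a new, always open, *root* vertex by an edge that is open with probability $1/2$. Let $C$ now be the set belonging to the root. This halves every term of the inequality and leaves each $q_o$ unchanged. It also ensures that $\Pr[C\cap O\ne\emptyset]\le1/2$.

We reveal $C$ gradually and stop when the conditional probability that it meets $O$ reaches $1/2$.

**The exploration.** We maintain a set $B$ of open vertices known to be connected to the root. Initially $B$ contains only the root. While some unexamined edge joins $B$ to an unexamined vertex $y\notin B$, we examine that edge. If it is open, we examine $y$, and we add $y$ to $B$ if $y$ is open. At the end, $C$ consists of the root and the examined vertices.

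To avoid jumps, we carry out each examination in continuous time. For a variable that is open with probability $p$, run a fresh Brownian motion from $p$ until it hits $0$ or $1$. Declare the variable open if it hits $1$. This gives the correct joint law.

By the strong Markov property, the conditional law $\Pr'$ at any stopping time is a product measure. Examined variables are fixed. The variable under examination is open with probability equal to the current position of its Brownian motion. All other variables keep their original laws. In particular, the conditional probability of any event is continuous in time.

**Claim 1.** *At any stopping time, and for any $o\in O$,*
$$\Pr{}'[C\cap S\neq\emptyset,\ o\in C]\le\Pr{}'[C\cap S\neq\emptyset]\,\Pr{}'[o\in C]+\gamma^{-3}q_o .$$

*Proof.* Suppose that $o$ or a vertex of $S$ has been examined or is under examination. Then one of the two events is certain, and the claim holds.

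Otherwise each event is witnessed by a path that starts in $B$ and never returns to $B$. Its edges and interior vertices are open, and it ends in $S$ or at $o$, respectively. By the BK inequality, the probability that there are two witnesses sharing no undetermined variable is at most the product in the claim.

If two witnesses share an undetermined variable, the two paths share a vertex outside $B$. Their portions from that vertex onward contain a path in $G-B$ from $o$ to $S$ whose edges and interior vertices are open. We bound the conditional probability that such a path exists.

Let $Z$ be the event that such a path exists anywhere in $G$. Every edge examined or under examination touches $B$, and every examined vertex outside $B$ is closed. So the only variable of $G-B$ whose probability can have increased is a vertex under examination. Declaring that vertex open shows that the conditional probability is at most $\Pr[Z]/\gamma$.

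It remains to check that $q_o\ge\gamma^2\Pr[Z]$. If $o\in S$, then $q_o=\gamma$. If $o\notin S$, then $Z$ is independent of the state of $o$, and $C_o$ meets $S$ whenever $Z$ holds and $o$ is open. Lemma 1(a) now gives the bound. □

**The stopping time.** Stop the first time that $\Pr'[C\cap O\ne\emptyset]=1/2$, or at the end of the exploration if this never happens. At that time, put
$$\begin{aligned}
x&=\Pr{}'[C\cap S\neq\emptyset], & n_0&=\Pr{}'[C\cap S\neq\emptyset,\ C\cap O=\emptyset],\\
n_2&=\Pr{}'[|C\cap O|\ge2], & n_T&=\Pr{}'[C\cap T\neq\emptyset],\\
m_o&=\Pr{}'[o\in C,\ C\cap T=\emptyset].
\end{aligned}$$

**Claim 2.** $x\le2n_0+32n_2+16n_T+32\gamma^{-3}\sum_{o\in O}q_om_o$.

*Proof.* If the level $1/2$ is never reached, continuity implies that $C$ misses $O$. Then $x=n_0$.

So assume that $\Pr'[C\cap O\ne\emptyset]=1/2$. Since $x\le1$, we may also assume that $n_2<1/32$ and $n_T<1/16$.

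Some $o\in O$ must have $\Pr'[o\in C]\ge1/8$. If not, take a minimal $O_1\subseteq O$ that $C$ meets with probability at least $1/8$. By minimality this probability is below $1/4$, so $C$ meets $O\setminus O_1$ with probability above $1/4$. Harris's inequality would then give $n_2\ge1/32$.

Fix such an $o$. Then $m_o\ge1/8-n_T\ge1/16$. Harris's inequality gives $\Pr'[C\text{ meets }O\setminus\{o\}]\le8n_2$, and therefore
$$\Pr{}'[C\cap S\neq\emptyset,\ o\notin C]\le n_0+8n_2 .$$
Since $\Pr'[o\in C]\le1/2$, Claim 1 gives
$$\Pr{}'[C\cap S\neq\emptyset,\ o\in C]\le x/2+\gamma^{-3}q_o .$$
Adding the two bounds and rearranging,
$$x\le2n_0+16n_2+2\gamma^{-3}q_o\le2n_0+16n_2+32\gamma^{-3}q_om_o. \qquad\square$$

Each of $x$, $n_0$, $n_2$, $n_T$ and $m_o$ is the conditional probability of a fixed event, and each $q_o$ is a constant. Taking expectations in Claim 2 proves Lemma 6. □

## 6 Hardness in the Presence of a Competing Cascade

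In the model of Bharathi, Kempe and Salek [2], several products spread by independent cascades. Each successful attempt arrives after an independent exponential delay, whose mean we take to be $1$. A vertex adopts the first product to arrive and passes on only that product. Given the opponent's seeds, our expected number of adopters is submodular, so greedy finds a $(1-1/e)$-approximate best response [2]. Here the opponent supplies the direction, by imposing a deadline.

**Theorem 5.** *For every $\epsilon>0$, approximating the best response within $1-1/e+\epsilon$ is NP-hard on undirected networks. This holds even if all attempts succeed and the opponent has one seed.*

*Proof.* Given a coverage instance as in Theorem 3, create a vertex $x_i$ for each set, a vertex $y_e$ for each element, and the opponent's seed $z$. Join $x_i$ to $y_e$ by a path of length $2L$ whenever $e$ lies in set $i$. Join $z$ to each $y_e$ by a path of length $3L$. Attach $N$ leaves to each $y_e$.

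Fix $\zeta>0$. For a suitable $L=O(\log nm)$, with probability at least $1-\zeta$, the total delay along each of these paths in each direction is within ten percent of its length. Assume that this holds.

Suppose that we seed the vertices $x_i$ of a cover. We reach every $y_e$ by time $2.2L$, while the opponent needs time at least $2.7L$. So we win all $mN$ leaves.

Conversely, take any $k$ seeds other than $z$. Charge a seed at $x_i$, or in the interior of a path ending at $x_i$, to set $i$. Any other seed is some $y_e$, one of its leaves, or a vertex on its path to $z$. Charge it to a set containing $e$.

If the charged sets miss $e$, our product must cross two whole paths of length $2L$ to reach $y_e$. This takes time at least $3.6L$, while the opponent arrives by time $3.3L$. So we win none of the leaves of $y_e$.

Take $N$ to be at least $1/\zeta$ times the number of non-leaf vertices. The optimum is then at least $(1-\zeta)mN$ on yes-instances and at most $(1-1/e+3\zeta)mN$ on no-instances. □

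We do not treat the other competitive model mentioned in [13], that of Goyal and Kearns [7].

## References

[1] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 22:556–569, 1985.

[2] S. Bharathi, D. Kempe, and M. Salek. Competitive influence maximization in social networks. In *WINE*, pages 306–311, 2007.

[3] A. Blanc-Renaudie. Notes on Kozma and Nitzan's proof of $\theta(p_c)=0$. arXiv:2610.10502, 2026.

[4] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[5] N. Gladkov. Percolation inequalities and decision trees. arXiv:2408.08457, 2024.

[6] N. Gladkov and A. Zimin. Bond percolation does not simulate site percolation. Preprint, 2024.

[7] S. Goyal and M. Kearns. Competitive contagion in networks. In *STOC*, pages 759–774, 2012.

[8] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

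[9] J. Jorritsma. Exploration-based proof of the Kozma–Nitzan inequality. arXiv:2612.12949, 2026.

[10] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, pages 137–146, 2003.

[11] D. Kempe, J. Kleinberg, and É. Tardos. Influential nodes in a diffusion model for social networks. In *ICALP*, pages 1127–1138, 2005.

[12] E. Kenah and J. M. Robins. Second look at the spread of epidemics on networks. *Physical Review E*, 76:036113, 2007.

[13] S. Khanna and B. Lucier. Influence maximization in undirected networks. In *SODA*, 2014.

[14] G. Kozma and S. Nitzan. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397, 2024.

[15] K. Kuulasmaa. The spatial general epidemic and locally dependent random graphs. *Journal of Applied Probability*, 19:745–758, 1982.

[16] P. Liu, G. Qiu, B. Tao, and K. Yang. A thorough comparison between independent cascade and susceptible-infected-recovered models. arXiv:2408.11470, 2024.

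[17] J. C. Miller. Epidemic size and probability in populations with heterogeneous infectivity and susceptibility. *Physical Review E*, 76:010101, 2007.

[18] E. Mossel and S. Roch. On the submodularity of influence in social networks. In *STOC*, pages 128–134, 2007.

[19] OpenAI. Critical bond and site percolation on the cubic lattice. Preprint, github.com/openai/math, September 2026.

[20] G. Schoenebeck and B. Tao. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827, 2017.

[21] G. Schoenebeck and B. Tao. Influence maximization on undirected graphs: Towards closing the $(1-1/e)$ gap. In *EC*, 2019.

[22] G. Schoenebeck, B. Tao, and F.-Y. Yu. Limitations of greed: Influence maximization in undirected networks re-visited. In *AAMAS*, 2020. arXiv:2002.11679.
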